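# TWO STATES PER PARAMETER: WHICH SADDLE PROBLEMS ARISE IN POLICY EVALUATION WITH NONLINEAR FUNCTION APPROXIMATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Primal-dual methods for policy evaluation (PE), such as PILOT, turn a trajectory and a nonlinear value approximator into a saddle function. This function is determined by the mean temporal difference (TD) field $b$ and a Gram matrix $D$. We ask which $b$ and $D$ can occur when the trajectory is fixed and the approximator, with $d$ parameters, varies. The answer depends on the number $n$ of visited states and on the matrix $F$ of net transition counts. We prove that: i) every smooth field occurs, with a strongly concave dual problem, *if and only if* $\operatorname{rank}F\ge 2d-2$ and $n\ge 2d$; ii) three states and $F\ne0$ suffice to approximate every field uniformly, and a fully trained tanh network can then follow any prescribed flow for any finite time; iii) every pair $(b,D)$ occurs, up to a rescaling of step sizes, once the rank condition holds and $n$ is a large enough multiple of $d^2$. This order is optimal. The rank threshold is about twice the one suggested by Darboux's theorem, and we prove its necessity with a polynomial obstruction.

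## 1 INTRODUCTION

With a nonlinear value approximator, TD learning can diverge (Tsitsiklis & Van Roy, 1997). A standard response is to minimize the mean-squared projected Bellman error (MSPBE) through a saddle-point formulation (Maei et al., 2009; Wai et al., 2019). The PILOT algorithm of Liu et al. (2024) does this on an $M$-step trajectory and reaches stationarity at rate $\mathcal O(1/K)$.

The analysis of PILOT uses smoothness and strong concavity, but never the Bellman equation. One might expect this to discard useful information. The data are on-policy, the discount is less than one, and consecutive terms of the objective share a state. For linear approximators in the stationary regime, the first two facts already force TD to converge. This raises an inverse problem:

*Given the trajectory, what does being a PE objective imply about a saddle function?*

We find the exact point at which it stops implying anything about the TD field. For a trajectory without repeated states, strong concavity becomes possible at $M=d$, and the last restriction on the field disappears at $M=2d-1$. Our contributions are as follows.

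- **An exact threshold.** For every trajectory, all rewards and every discount in $(0,1)$, Theorem 1 gives a necessary and sufficient condition for all fields to occur. Its lower bound applies regardless of the number of states.
- **Approximation with three states.** Theorem 2 shows that any irreversibility makes TD fields uniformly dense, in every dimension. Corollary 2 transfers this to tanh networks in which every weight is trained.
- **The whole objective.** Theorem 3 prescribes $b$ and $D$ together. It also shows that, on long cycles and apart from its equality case, a single inequality is the only local constraint linking them.

Table 1: Known restrictions on nonlinear TD fields. Here $F$ is the net transition matrix and $n$ is the number of states.

| Work | Hypothesis | Conclusion | Sharpness |
|---|---|---|---|
| Tsitsiklis & Van Roy (1997) | One three-state chain | A divergent example | – |
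| Ollivier (2018) | $F=0$ | $b$ is a gradient | – |
| Brandfonbrener & Bruna (2020) | TD matrix has a non-real eigenvalue | A divergent example | – |
| Theorem 1 | $\operatorname{rank}F\ge2d-2$, $n\ge2d$ | Every $b$, with $D\succ0$ | If and only if |
| Theorem 2 | $F\ne0$, given $n\ge3$ | Every $b$, approximately | If and only if |
| Theorem 3 | $\operatorname{rank}F\ge2d-2$, $n\ge12d^2+50d$ | Every $(b,D)$, up to scale | Exact rank, optimal order of $n$ |

## 2 RELATED WORK

**1) Nonlinear TD Learning:** The closest works are Ollivier (2018) and Brandfonbrener & Bruna (2020). The first shows that TD is a gradient flow on reversible chains. The second splits the TD matrix into symmetric and antisymmetric parts, as we do, and extends the divergent spiral of Tsitsiklis & Van Roy (1997) to a broad class of irreversible chains. Positive results cover particular network regimes (Cai et al., 2019; Li et al., 2026). On the optimization side, Zhou (2026) determines the complexity of general finite-sum nonconvex-strongly-concave problems up to logarithms. We know of no earlier characterization of the data on which every TD field occurs.

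**2) Representation of Differential Forms:** Inverse problems of this kind are classical for excess demand (Debreu, 1974) and competing species (Smale, 1976). Chiappori & Ekeland (1999) treat the former by exterior calculus.

Our problem leads to Clebsch representations $\mathrm dz+\sum_{j\le r}x_j\,\mathrm dy_j$ of one-forms on $\mathbb R^d$. Darboux's theorem gives $r\le\lfloor d/2\rfloor$ near points where the exterior derivative has locally constant rank. It is known that $r=d-1$ always suffices (Yoshida, 2009), and Lemma 3 below is this fact. For $d=3$, Graham & Henyey (2000) show that one pair can fail near a zero of the curl. Lemma 4 proves that $d-1$ pairs are necessary in every dimension, even locally and for polynomial forms.

The oscillations used for Theorem 2 follow the idea of Nash (1954). Theorem 3 uses the embedding theorem of Nash (1956) and the standard count of Taylor coefficients (see Gromov & Rokhlin, 1970).

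## 3 PRELIMINARIES AND PROBLEM STATEMENT

**1) The Objective:** Fix states $s_1,\dots,s_{M+1}$, real rewards $R_1,\dots,R_M$, and $\gamma\in(0,1)$. Let $\mathcal S$ be the set of states that appear, and put $n=|\mathcal S|$. Throughout, $d\ge2$ and $\Theta=[-1,1]^d$. Smooth means $C^\infty$ on a neighborhood.

An *approximator* is a smooth map $V:\Theta\to\mathbb R^{\mathcal S}$, written $\theta\mapsto V_\theta$. Problem (2) of Liu et al. (2024) is $\min_\theta\max_\omega\mathcal L_V(\theta,\omega)$, where

$$\mathcal L_V(\theta,\omega)=\omega^\top b_V(\theta)-\tfrac12\omega^\top D_V(\theta)\omega, \tag{1}$$

$$b_V=\frac1M\sum_{i=1}^M\big(R_i+\gamma V_\theta(s_{i+1})-V_\theta(s_i)\big)\nabla V_\theta(s_i),\qquad D_V=\frac1M\sum_{i=1}^M\nabla V_\theta(s_i)\nabla V_\theta(s_i)^\top .$$

The *mean TD flow* is $\dot\theta=b_V(\theta)$.

Call $V$ *regular* if $D_V\succ0$ on $\Theta$. The MSPBE is then $J=\frac12b_V^\top D_V^{-1}b_V$. By compactness, a regular $V$ satisfies Assumptions 1–4 of Liu et al. on $\Theta\times\mathcal W$ for any ball $\mathcal W$. This is the constrained setting of their Appendix F.

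**2) The Net Transition Matrix:** Let $F(s,s')$ be the number of transitions $s\to s'$ minus the number of transitions $s'\to s$. This matrix is antisymmetric, so its rank is even. The trajectory is *closed* if $s_{M+1}=s_1$.

Our results for general closed trajectories also hold, with the same proofs, for the population objective of an irreducible finite chain $P$ with stationary law $\rho$. In that case $F(s,s')=\rho(s)P(s,s')-\rho(s')P(s',s)$.

**3) Universality:**

**Definition 1.** A trajectory is *$d$-universal* if every smooth $b:\Theta\to\mathbb R^d$ equals $b_V$ for some regular $V$.

We identify $b$ with the one-form $\sum_jb_j\,\mathrm d\theta_j$. Its curl is $\mathrm db(u,v)=v^\top\partial_ub-u^\top\partial_vb$. A subspace is *isotropic* for an antisymmetric form if the form vanishes on every pair of its vectors.

## 4 WHICH TD FIELDS OCCUR

This section and the next state the results. Proofs are in the supplementary material.

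**1) Exact Realization:**

**Theorem 1.** A trajectory is $d$-universal if and only if

$$\operatorname{rank}F\ge2d-2\quad\text{and}\quad n\ge2d. \tag{2}$$

Under (2), $V$ can be chosen to be an embedding. Moreover, there is a polynomial field $b^\sharp$, depending only on $d$, that no $C^2$ approximator realizes near $0$ on any trajectory with $\operatorname{rank}F<2d-2$.

Since $V$ is an embedding, the value estimates themselves follow a copy of the prescribed flow.

If no state repeats, then $n=M+1$ and $F$ is tridiagonal with nonzero off-diagonal entries. Its rank is $2\lfloor n/2\rfloor$, which gives the following.

**Corollary 1.** A trajectory without repeated states is $d$-universal if and only if $M\ge2d-1$.

For example, five such transitions support an exact copy of the Lorenz attractor, for any rewards and any discount in $(0,1)$. Under (2), the zero set of the MSPBE can also be any closed subset of $\Theta$, since every such set is the zero set of a smooth field.

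**Remark 1.** The lower bound combines two requirements at a zero of the curl. The quadratic part of $b^\sharp$ forces any realization of smaller rank to use all available directions. This produces a continuous family of planes on which the curl vanishes. The higher-degree part of $b^\sharp$ rules out every such family.

**2) Approximate Realization:** If a uniform error is allowed, the threshold no longer depends on $d$.

**Theorem 2.** Let $n\ge3$. The fields $b_V$ are dense in $C(\Theta,\mathbb R^d)$ if and only if $F\ne0$. If $s_1,\dots,s_M$ include at least $d+3$ distinct states, regular approximators suffice.

**Remark 2.** When $\operatorname{rank}F<2d-2$, approximators whose fields tend to $b^\sharp$ must be unbounded in $C^3$. Otherwise a subsequence would converge in $C^2$ to an exact realization.

Theorem 2 has a consequence for a standard architecture.

**Corollary 2.** Suppose $n\ge3$, $F\ne0$ and $\mathcal S\subset\mathbb R^p$. Fix a smooth field $b$, a compact set $\Theta_0\subset\operatorname{int}\Theta$, and $T,\varepsilon>0$. There are a fully connected tanh network with three hidden layers, a vector $\beta$ consisting of $d$ of its biases, initial values for all its other weights, and $L>0$ with the following property.

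For every solution $\theta:[0,T]\to\Theta_0$ of $\dot\theta=b(\theta)$, the mean TD flow in *all* weights, started with $\beta(0)=\theta(0)/L$, satisfies

$$\|L\beta(t/L^2)-\theta(t)\|\le\varepsilon\qquad(0\le t\le T).$$

Under (2), the network's value estimates can also be kept within $\varepsilon$ of $V_{\theta(t)}$, where $V$ is the embedding of Theorem 1.

## 5 WHICH SADDLE FUNCTIONS OCCUR

**1) Prescribing Both Terms:** PILOT depends on $D$ as well as $b$. A *pair* $(b,D)$ consists of a smooth field and a smooth positive definite matrix function on $\Theta$.

**Theorem 3.**

(a) Suppose $\operatorname{rank}F\ge2d-2$ and $n\ge12d^2+50d$. For every pair and every sufficiently large $c$, some approximator has $(b_V,D_V)=(b,cD)$.

(b) If every pair is realized in this way for some $c>0$, then $\operatorname{rank}F\ge2d-2$ and $n\ge d(d+1)/2$.

(c) On a closed trajectory, every pair $(b,D)=(b_V,D_V)$ satisfies

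$$|\mathrm db(u,v)|\le2\gamma\sqrt{u^\top Du}\,\sqrt{v^\top Dv}\qquad(u,v\in\mathbb R^d). \tag{3}$$

Conversely, suppose a pair satisfies (3) at $\theta=0$ with a constant smaller than $2\gamma$. Then on every sufficiently long simple cycle it is realized near $0$ with $c=1$.

**2) Consequences for PILOT:** Let $\mathcal L=\omega^\top b-\frac12\omega^\top D\omega$. Part (a) gives $\mathcal L_V(\theta,\omega)=c^{-1}\mathcal L(\theta,c\omega)$. Multiply the primal step size by $c$, and divide the dual step size, starting point and constraint set by $c$. Gradient descent-ascent then has the same primal iterates on $\mathcal L_V$ as it had on $\mathcal L$.

The same holds for PILOT on any finite sum of such functions. Realize the summands with a common $c$ on episodes with disjoint state sets, and sample episodes. PILOT's estimators are linear in the component gradients, so the primal iterates again agree.

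Finally, taking $b=(h,0,\dots,0)$ and $D=I$ shows that the MSPBE can be proportional to $h^2$ for any smooth $h$.

## 6 A WORKED EXAMPLE

The mechanism can be checked by hand on a four-cycle with zero rewards. Take

$$V_\theta=(c+\theta_2,\ c+\theta_1,\ c-\theta_2,\ c-\theta_1),\qquad c=\sqrt{\frac{4-3\|\theta\|^2+\|\theta\|^4}{2(1-\gamma)}}.$$

Then $D_V\succeq\frac12I$ on $\mathbb R^2$, and

$$b_V=-(1-\gamma)c\nabla c-\tfrac12\theta+\tfrac\gamma2(-\theta_2,\theta_1)=(1-\|\theta\|^2)\theta+\tfrac\gamma2(-\theta_2,\theta_1).$$

This is the Hopf normal form. The net transitions supply the rotation, and the common offset $c$ supplies the required gradient part.

## 7 CONCLUSION

We determined exactly which trajectories allow every TD field, and we found the order of the number of states needed to allow every saddle function of the form (1). Beyond these thresholds, a qualitative guarantee specific to PE must use a property of the approximator or of the individual samples.

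The results have limits. The regularity constants of our approximators depend on the prescribed pair, so we claim no new complexity bound. Corollary 2 concerns finite times and chosen initial weights. The best constant in the $d^2$ threshold remains open.

# Supplementary Material

## A SUPPORTING LEMMAS

For $u,v\in\mathbb R^{\mathcal S}$, define

$$\langle u,v\rangle=\frac1M\sum_{i=1}^Mu(s_i)v(s_i),\qquad A(u,v)=\frac1M\sum_{i=1}^M\big(u(s_i)-\gamma u(s_{i+1})\big)v(s_i),$$

$$\Omega(u,v)=A(v,u)-A(u,v)=\frac\gamma Mv^\top Fu,\qquad H=\{v:v(s_1)=v(s_{M+1})\}.$$

Call $s_{M+1}$ *fresh* if it does not occur earlier. In that case the null space of $\langle\cdot,\cdot\rangle$ is spanned by the indicator $\iota$ of $s_{M+1}$. Otherwise the null space is zero. We write $\langle\mathrm df,\mathrm df\rangle$ for the matrix with entries $\langle\partial_if,\partial_jf\rangle$.

A *symplectic family* consists of vectors $u_j,w_j$ with $\Omega(u_i,w_j)=\delta_{ij}$ and $\Omega(u_i,u_j)=\Omega(w_i,w_j)=0$. If $\operatorname{rank}F\ge2r$, there is such a family with $r$ pairs. Its first vector can be any vector outside $\ker\Omega$.

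**Lemma 1.** (i) There is $V^\star\in\mathbb R^{\mathcal S}$ such that, for every $C^2$ map $V$ and $e=V-V^\star$,

$$b_V=-A(e,\mathrm de)=\tfrac12\Omega(e,\mathrm de)-\tfrac12\mathrm d[A(e,e)], \tag{4}$$

$$\mathrm db_V(u,v)=\Omega(\partial_ue,\partial_ve),\qquad D_V=\langle\mathrm de,\mathrm de\rangle. \tag{5}$$

(ii) We have $H=\{v:\Omega(\mathbf 1,v)=0\}\supseteq\ker\Omega$. For nonzero $v\in H$, $A(v,v)\ge(1-\gamma)\langle v,v\rangle>0$.

*Proof.* For $s\in\{s_1,\dots,s_M\}$, require $V^\star(s)$ to be the average of $R_i+\gamma V^\star(s_{i+1})$ over the $i\le M$ with $s_i=s$. Set $V^\star(s_{M+1})=0$ if that state is fresh. This is the fixed-point equation of a sup-norm contraction. Its solution satisfies $A(V^\star,v)=\frac1M\sum_iR_iv(s_i)$ for all $v$. This gives (4), and differentiation gives the first identity in (5). The second is the definition of $D_V$.

For (ii), telescoping gives $\Omega(\mathbf 1,v)=\frac\gamma M(v(s_1)-v(s_{M+1}))$. On $H$ we have $\sum_iv(s_{i+1})^2=\sum_iv(s_i)^2$, and this sum is positive unless $v=0$. Now apply Cauchy–Schwarz. ∎

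**Lemma 2.** Let $0\ne k\in H$, and let $E$ be a subspace with $\Omega(k,E)=0$. For smooth $f:\Theta\to E$ and $z:\Theta\to\mathbb R$, there is a smooth scalar function $c$ such that $V=V^\star+f+ck$ satisfies $b_V=\frac12\Omega(f,\mathrm df)+\mathrm dz$.

*Proof.* For $e=f+ck$ we have $\Omega(e,\mathrm de)=\Omega(f,\mathrm df)$. By (4), it suffices to solve $A(e,e)=C-2z$ for some constant $C$. This is a quadratic equation in $c$ with leading coefficient $A(k,k)>0$. For large $C$ its discriminant is positive on $\Theta$, so its larger root is smooth. ∎

**Lemma 3.** Every smooth one-form on $\Theta$ can be written as $b=\mathrm dz+\sum_{j=2}^dx_j\,\mathrm d\theta_j$. For a symplectic family $(u_j,w_j)_{j=2}^d$ and $f=\sum_{j=2}^d(x_ju_j+\theta_jw_j)$, the form $b-\frac12\Omega(f,\mathrm df)$ is exact.

*Proof.* Take $z=\int_0^{\theta_1}b_1(t,\theta_2,\dots,\theta_d)\,\mathrm dt$ and $x_j=b_j-\partial_jz$. The second claim follows from

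$$\tfrac12\Omega(f,\mathrm df)=\sum_jx_j\,\mathrm d\theta_j-\tfrac12\mathrm d\Big(\sum_jx_j\theta_j\Big).\qquad∎$$

**Lemma 4.** There is a polynomial one-form $b^\sharp$ on $\mathbb R^d$ with the following property. No $C^2$ map $f$ from a neighborhood of $0$ into a symplectic vector space $(\mathbb R^{2d-4},\Omega_0)$ satisfies

$$\mathrm db^\sharp(u,v)=\Omega_0(\partial_uf,\partial_vf)\quad\text{for all }u,v\in\mathbb R^d. \tag{6}$$

*Proof.* For $d=2$, take $\theta_1\mathrm d\theta_2$. Now let $m=d-2\ge1$. Write $\bar\theta=(\theta_1,\dots,\theta_m)$, and let $Z$ be the plane $\{\bar\theta=0\}$.

*Step 1: the quadratic part.* Let $\mathcal B$ be the space of trilinear forms on $\mathbb R^m\times\mathbb R^m\times\mathbb R^d$ that are symmetric in the first two arguments. For $B\in\mathcal B$, put $b'_\theta(v)=\frac12B(\bar\theta,\bar\theta;v)$. Then

$$\mathrm db'_\theta(u,v)=B(\bar\theta,\bar u;v)-B(\bar\theta,\bar v;u).$$

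This is linear in $\theta$ and vanishes for $\theta\in Z$. We claim that, for some $B$, no three-dimensional subspace $W\subseteq\mathbb R^d$ is isotropic for all the forms $\mathrm db'_\theta$.

Fix $W$, and let $j\in\{1,2,3\}$ be the dimension of its projection to $\mathbb R^m$. Choose a basis $w_1,w_2,w_3$ of $W$ and a basis $\xi_1,\dots,\xi_m$ of $\mathbb R^m$ such that $\bar w_i=\xi_i$ for $i\le j$ and $\bar w_i=0$ for $i>j$. The quantities $B_{li;k}=B(\xi_l,\xi_i;w_k)$ are independent linear functionals of $B$, apart from the symmetry in $l,i$. Isotropy requires

$$B_{li;k}=B(\xi_l,\bar w_k;w_i)\qquad(l\le m,\quad i\le j,\quad i<k\le3).$$

Each right side is zero or one of these functionals with a smaller last index. Equations with distinct left sides are therefore independent. There are two cases.

- If $j\ge2$, there are $3m-1$ distinct left sides. They are $B_{l1;2}$, $B_{l1;3}$ and $B_{l2;3}$, with the single coincidence $B_{21;3}=B_{12;3}$. The subspaces $W$ form a family of dimension at most $3(d-3)=3m-3$.
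- If $j=1$, there are $2m$ distinct left sides. Here $W\supset Z$, so the family has dimension $m-1$.

In both cases, the semialgebraic set of pairs $(B,W)$ with $W$ isotropic has dimension less than $\dim\mathcal B$. Its projection cannot cover $\mathcal B$. This proves the claim, and we fix such a $B$.

*Step 2: the higher-degree part.* Let $N=\binom d2\ge3$. Index the $N$ monomials of degree $N-1$ in $\theta_{d-1},\theta_d$ as $p_{ik}$, for $1\le i<k\le d$, with $p_{d-1,d}=\theta_d^{N-1}$. Set

$$b''=\sum_{i<k}p_{ik}\,\theta_i\,\mathrm d\theta_k,\qquad b^\sharp=b'+b''.$$

Then $\mathrm db''=O(\|\theta\|^2)$. At points of $Z$, every term $\theta_i\,\mathrm dp_{ik}\wedge\mathrm d\theta_k$ vanishes. Hence

$$\mathrm db^\sharp_{t\zeta}=t^{N-1}\Gamma_\zeta,\qquad\Gamma_\zeta=\sum_{i<k}p_{ik}(\zeta)\,\mathrm d\theta_i\wedge\mathrm d\theta_k\qquad(\zeta\in Z). \tag{7}$$

The monomials are linearly independent, so the $\Gamma_\zeta$ span all antisymmetric forms on $\mathbb R^d$.

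*Step 3: the contradiction.* Suppose (6) holds. Since $\mathrm db^\sharp_0=0$, the image $\Lambda$ of $\mathrm df_0$ is isotropic. Thus $\dim\Lambda\le d-2$, and $W=\ker\mathrm df_0$ has dimension at least two.

For $u,v\in W$, the right side of (6) is $O(\|\theta\|^2)$. The linear part $\mathrm db'_\theta(u,v)$ of the left side therefore vanishes. By Step 1, $\dim W=2$. Hence $\dim\Lambda=d-2$, so $\Lambda$ is Lagrangian.

Choose a Lagrangian complement $\Lambda'$, and let $\pi$ be the projection onto $\Lambda$ along $\Lambda'$. The map $\pi\circ\mathrm df_\theta$ is onto for $\theta$ near $0$. Its kernel $W_\theta$ is therefore a plane that depends continuously on $\theta$, with $W_0=W$. Since $\mathrm df_\theta(W_\theta)\subseteq\Lambda'$, this plane is isotropic for $\mathrm db^\sharp_\theta$.

By (7), $W_{t\zeta}$ is isotropic for $\Gamma_\zeta$ for small $t\ne0$. Letting $t\to0$ shows that $W$ is isotropic for every $\Gamma_\zeta$, and hence for every antisymmetric form. No plane has this property. ∎

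The last lemma uses the theorem of Nash (1956): every compact smooth Riemannian $d$-manifold has a smooth isometric embedding into $\mathbb R^q$, where $q=d(3d+11)/2$. It applies to a metric on a cube, because such a metric extends to a torus.

**Lemma 5.** Let $(b,D)$ be a pair on a cube, and let $E$ be a subspace with $n\ge1+3\dim E+8q$. Suppose a smooth map $f$ into $E$ satisfies $\langle\mathrm df,\mathrm df\rangle\prec D$, and $b-\frac12\Omega(f,\mathrm df)$ is exact. Then $(b,D)=(b_V,D_V)$ for some smooth $V$ on that cube.

*Proof.* The vectors $v\in H$ with $\langle v,E\rangle=A(v,E)=A(E,v)=0$ form a space of dimension at least $8q$. It contains an $\Omega$-isotropic subspace of dimension $4q$, on which $A$ is symmetric. Diagonalize $A$ there with respect to $\langle\cdot,\cdot\rangle$. By Lemma 1, the eigenvalues satisfy $0<\kappa_1\le\dots\le\kappa_{4q}$.

Put $\kappa=\kappa_{2q}$. For each $l\le2q$, the span of the $l$-th and $(4q+1-l)$-th eigenvectors contains a unit vector $v_l$ with $A(v_l,v_l)=\kappa$. The $v_l$ are orthonormal, and $A=\kappa\langle\cdot,\cdot\rangle$ on their span.

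By (4), $-A(f,\mathrm df)=b+\mathrm dz$ for a smooth $z$. Let $\varrho=\sqrt{2(z+C)/\kappa}$. As $C\to\infty$, $\nabla\varrho\to0$ uniformly. For large $C$, therefore,

$$G=\varrho^{-2}\big(D-\langle\mathrm df,\mathrm df\rangle-\nabla\varrho\nabla\varrho^\top\big)\succ0.$$

Nash's theorem gives smooth $\phi_1,\dots,\phi_q$ with $\sum_l\nabla\phi_l\nabla\phi_l^\top=G$. Set

$$g=q^{-1/2}\sum_{l=1}^q\big(\cos(\sqrt q\,\phi_l)\,v_{2l-1}+\sin(\sqrt q\,\phi_l)\,v_{2l}\big).$$

Then $\langle g,g\rangle=1$ and $\langle\mathrm dg,\mathrm dg\rangle=G$. For $V=V^\star+f+\varrho g$, all cross terms vanish, and

$$b_V=b+\mathrm dz-\tfrac\kappa2\mathrm d(\varrho^2)=b,\qquad D_V=\langle\mathrm df,\mathrm df\rangle+\nabla\varrho\nabla\varrho^\top+\varrho^2G=D.\qquad∎$$

## B PROOF OF THEOREM 1

**Necessity of the rank condition.** If $\operatorname{rank}F\le2d-4$, then $\Omega$ is the pullback of $\Omega_0$ under a linear map into $\mathbb R^{2d-4}$. By (5), a $C^2$ realization of $b^\sharp$ near $0$ would contradict Lemma 4.

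**Necessity of $n\ge2d$.** Suppose the rank condition holds and $n\le2d-1$. Then $\operatorname{rank}F=2d-2$ and $\dim\ker\Omega\le1$. Assume a regular $V$ has $b_V\equiv0$.

By (5), the image of $\mathrm de_\theta$ is isotropic and has dimension $d$. Its image modulo $\ker\Omega$ has dimension at most $d-1$. So $\ker\Omega$ is a line $\mathbb Rk$, contained in the image of $\mathrm de_\theta$ for every $\theta$.

Now (4) gives $A(e(\theta),k)=0$ for all $\theta$. Differentiate at a point in a direction $h$ with $\partial_he=k$. This gives $A(k,k)=0$, contrary to Lemma 1.

**Sufficiency when $\ker\Omega\ne0$.** Choose $0\ne k\in\ker\Omega$ and a symplectic family $(u_j,w_j)_{j=2}^d$. If $s_{M+1}$ is fresh, take $u_2=\iota$. This is allowed because $\iota\notin H\supseteq\ker\Omega$.

The $\Omega$-orthogonal complement of the family has dimension $n-2d+2\ge2$ and contains $k$. Choose $w_1$ in it, independent of $k$. All $2d$ chosen vectors are then independent.

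Adding $\theta_1w_1$ to the map $f$ of Lemma 3 does not change $\Omega(f,\mathrm df)$. Lemma 2 therefore gives $b_V=b$ for

$$V_\theta=V^\star+\sum_{j=1}^d\theta_jw_j+\sum_{j=2}^dx_j(\theta)u_j+c(\theta)k.$$

The $w$-coordinates of $V_\theta-V^\star$ are $\theta$, so $V$ is an embedding. For $h\ne0$, the vector $\partial_hV$ has a nonzero $w$-coordinate, so it is not a multiple of $u_2$. Hence $D_V\succ0$.

**Sufficiency when $\ker\Omega=0$.** Here $n=2r$ with $r\ge d$. The one-form $\lambda_e(v)=-A(e,v)$ on $\mathbb R^{\mathcal S}$ has $\mathrm d\lambda=\Omega$ and $\lambda_{\mathbf 1}=-(1-\gamma)\langle\mathbf 1,\cdot\rangle\ne0$.

We use the Pfaff–Darboux theorem (Bryant et al., 1991, Chapter II). If a one-form on $\mathbb R^{2r}$ is nonzero at a point and its exterior derivative is nondegenerate, then in suitable smooth coordinates centered at that point it equals

$$\exp(t)\Big(\mathrm dz+\sum_{j=2}^rx_j\,\mathrm dy_j\Big).$$

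Apply this to $\lambda$ at $\mathbf 1$. Let $\Pi$ be the span of $\partial_t,\partial_{y_2},\dots,\partial_{y_d}$ at that point.

If $s_{M+1}$ is fresh, we can arrange that $\iota\notin\Pi$. Indeed, the change $(z,x,y)\mapsto(z+x^\top y,-y,x)$ preserves the normal form, and the old and new spaces $\Pi$ meet only in $\mathbb R\partial_t$. Moreover $\iota\notin\mathbb R\partial_t$, because $\Omega(\iota,v)=\frac\gamma Mv(s_M)$ involves one state, while $\Omega(\partial_t,v)=\lambda_{\mathbf 1}(v)$ involves $n-1\ge3$ states.

For $0<\eta\le1$, Lemma 3 gives $\exp(-\eta\theta_1)b=\mathrm d\tilde z+\sum_{j=2}^d\tilde x_j\,\mathrm d\theta_j$. Its formulas bound $\tilde z$ and $\tilde x_j$ in $C^1$, uniformly in $\eta$. For small $\eta$, define $e_\eta(\theta)$ by the coordinates

$$t=\eta\theta_1,\qquad y_j=\eta\theta_j,\qquad x_j=\eta^2\tilde x_j,\qquad z=\eta^3\tilde z\qquad(2\le j\le d),$$

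with all other coordinates zero. This is an embedding, and $-A(e_\eta,\mathrm de_\eta)=\eta^3b$. Its tangent spaces converge uniformly to $\Pi$ as $\eta\to0$, so for small $\eta$ they contain no nonzero null vector of $\langle\cdot,\cdot\rangle$. Thus $V=V^\star+\eta^{-3/2}e_\eta$ is a regular embedding with $b_V=b$. ∎

## C PROOFS OF THEOREM 2 AND COROLLARY 2

**Proof of Theorem 2.** If $F=0$, then (4) shows that $b_V$ has zero integral around every loop. Uniform limits keep this property, and $\theta_1\mathrm d\theta_2$ lacks it.

Now let $F\ne0$. There are vectors $u,w$ and $0\ne k\in H$ with $\Omega(u,w)=1$ and $\Omega(k,u)=\Omega(k,w)=0$. If $\ker\Omega\ne0$, take $k$ in the kernel. Otherwise $n\ge4$ and $\Omega$ has rank $n-2$ on $H$, so we can take $k=\mathbf 1$ and $u,w\in H$.

Lemma 2 with $f=xu+yw$ realizes every form in

$$\mathcal C=\{\mathrm dz+x\,\mathrm dy:\ x,y,z\text{ smooth}\}.$$

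Given smooth $x,y,h$ and an index $j$, put $X=2hN^{-1/2}\cos N\theta_j$ and $Y=N^{-1/2}\sin N\theta_j$. Expanding gives

$$\begin{aligned}(x+X)\,\mathrm d(y+Y)={}&x\,\mathrm dy+h\,\mathrm d\theta_j+\mathrm d\Big(xY+\frac{h\sin2N\theta_j}{2N}\Big)\\&+X\,\mathrm dy-Y\,\mathrm dx-\frac{\sin2N\theta_j}{2N}\,\mathrm dh.\end{aligned}$$

The second line tends uniformly to zero as $N\to\infty$, and $\mathcal C$ is invariant under adding exact forms. So the closure of $\mathcal C$ is invariant under adding $h\,\mathrm d\theta_j$. It therefore contains every smooth one-form, and hence every continuous one.

For the last assertion, choose $v_1,\dots,v_d$ whose restrictions to $\{s_1,\dots,s_M\}$ are independent modulo those of $u,w,k$. Adding $\eta\sum_j\theta_jv_j$ to $V$, with $\eta>0$, makes it regular and changes $b_V$ by $O(\eta)$. ∎

**Proof of Corollary 2.** Choose $V$ with $b_V$ uniformly close to $b$, using Theorem 1 if (2) holds. Choose $w\in\mathbb R^p$ so that the numbers $y_s=\tanh(w^\top s)$ are distinct.

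Tanh networks with one hidden layer are dense in $C^1$ on compact sets (Hornik, 1991). Interpolating in $y$ first, we obtain such a network $\Phi(y,\theta)$ with $\Phi(y_s,\cdot)$ close in $C^1$ to $\theta\mapsto V_\theta(s)$ for every $s$. The TD field $b_\Phi$ of the approximator $\theta\mapsto\Phi(y_s,\theta)$ is then as close to $b$ as we wish.

Build the full network as follows.

- The first hidden layer is one unit, initialized as $h=\tanh(\eta w^\top s)$.
- The second consists of $h_0=\tanh(h/\eta)$ and $h_j=\tanh(\alpha_jh+\beta_j)$ for $1\le j\le d$, with $\alpha(0)=0$.
- The third hidden layer and the output initially compute $\Phi(h_0,Lh_1,\dots,Lh_d)$.

Introduce $\theta=L\beta$ and $\nu=L\alpha$, and write the weights leaving $h_1,\dots,h_d$ as $LU$. In these variables, the output depends on $L$ only through $L\tanh((\theta_j+\nu_jh)/L)$. As $L\to\infty$, this converges to $\theta_j+\nu_jh$ in $C^1$ on compact sets.

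Multiply time by $L^2$. Each variable then moves by the TD expression formed with its own partial derivative, times a factor. The factor is $1$ for $\theta$ and $\nu$, $L^{-4}$ for $U$, and $L^{-2}$ for every other weight.

As $L\to\infty$, only $(\theta,\nu)$ move, and they follow the TD flow of $\Phi(h_0(s),\theta+\nu h(s))$. As $\eta\to0$, we have $h(s)\to0$ and $h_0(s)\to y_s$. This system then converges to $\dot\theta=b_\Phi(\theta)$, $\dot\nu=0$.

Both limits of vector fields are locally uniform, and the limiting fields are smooth. Gronwall's inequality gives convergence of solutions on $[0,T]$, uniformly over the allowed starting points. Choosing $V$, $\Phi$, $\eta$ and $L$ in that order proves both assertions. ∎

## D PROOF OF THEOREM 3

**(a)** Take $f$ from Lemma 3. It has values in a space $E$ of dimension $2d-2$, and

$$1+3\dim E+8q=12d^2+50d-5\le n.$$

For all large $c$ we have $\langle\mathrm df,\mathrm df\rangle\prec cD$. Apply Lemma 5 to $(b,cD)$.

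**(b)** The rank condition follows by taking $b=b^\sharp$ in Theorem 1.

For the second condition, the Taylor coefficients of $D_V/c$ at $0$ through order $k$ are polynomials in those of $V/\sqrt c$ through order $k+1$. The two coefficient spaces have dimensions $\frac{d(d+1)}2\binom{k+d}d$ and $n\binom{k+1+d}d$, respectively. If $n<d(d+1)/2$, the second is smaller for large $k$, so the attainable coefficients form a null set. Some polynomial $D$ close to $I$ is then not attained for any $c$.

**(c)** On a closed trajectory, Cauchy–Schwarz gives $|\Omega(u,v)|\le2\gamma\langle u,u\rangle^{1/2}\langle v,v\rangle^{1/2}$. Together with (5), this proves (3).

For the converse, choose linear coordinates $\xi$ that are orthonormal for $D(0)$ and in which

$$\mathrm db_0=\sum_{j\le d/2}\mu_j\,\mathrm d\xi_{2j-1}\wedge\mathrm d\xi_{2j},\qquad0\le\mu_j<2\gamma.$$

On a simple cycle of length $M$, each frequency $\varphi\in(0,\pi)\cap\frac{2\pi}M\mathbb Z$ gives orthonormal vectors

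$$S_\varphi(s_i)=\sqrt2\sin i\varphi,\qquad C_\varphi(s_i)=\sqrt2\cos i\varphi,\qquad\text{with}\quad\Omega(S_\varphi,C_\varphi)=2\gamma\sin\varphi.$$

Planes of different frequencies are orthogonal for both $\langle\cdot,\cdot\rangle$ and $\Omega$. For large $M$, choose distinct frequencies $\varphi_j$ with $2\gamma\sin\varphi_j>\mu_j$, and put

$$\ell=\sum_j\sqrt{\frac{\mu_j}{2\gamma\sin\varphi_j}}\,\big(\xi_{2j-1}S_{\varphi_j}+\xi_{2j}C_{\varphi_j}\big).$$

Then $\langle\mathrm d\ell,\mathrm d\ell\rangle\prec D(0)$. The form $b-\frac12\Omega(\ell,\mathrm d\ell)$ has zero curl at $0$, so its first-order Taylor polynomial is exact. Subtract that polynomial and apply Lemma 3 to the remainder. The resulting functions satisfy $x_j=O(\|\theta\|^2)$.

Take a symplectic family in $d-1$ further frequency planes, and set

$$f=\ell+\sum_{j=2}^d\big(\eta^{-1}x_ju_j+\eta\,\theta_jw_j\big).$$

The form $b-\frac12\Omega(f,\mathrm df)$ is exact, and $\mathrm df_0=\mathrm d\ell+O(\eta)$. For a small fixed $\eta>0$, we therefore have $\langle\mathrm df,\mathrm df\rangle\prec D$ on a small cube around $0$. The map $f$ has values in a space of dimension at most $3d$, so Lemma 5 applies on that cube once $M\ge1+9d+8q$. ∎
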